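\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,pifont,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}^{\Delta}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\softmax}{\mathrm{SoftMax}}
\newcommand{\shift}{\mathrm{Shift}}
\newcommand{\tilt}{\mathrm{Tilt}}
\newcommand{\solve}{\mathrm{Solve}}

\title{\bfseries Random Metric Probes and Logarithmic Regret\\ for Softmax Classifiers in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

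\begin{document}
\maketitle

\begin{abstract}
A softmax classifier with $d$ features and $C$ classes can be trained online by gradient descent, with $O(dC)$ operations per round and regret of order $\sqrt T$ after $T$ rounds. Regret that is logarithmic in $T$ and polynomial in the comparator norm $B$ has required the Fisher information metric, at a cost of order $d^2C^3$ per round. We show that a few Hutchinson probes of this metric are enough. Our first learner has logarithmic regret against adaptive adversaries, with $O(d^2C^2)$ operations per round. Our second learner uses $O(dC\ln^5T)$ amortized operations per round, for every horizon and every $B$. Its expected regret on any fixed sequence is $O(dC(B^2+(B+\ln C)\ln T))$, and its memory is linear in $C$. It rarely updates its parameters, and it recovers the cost of waiting by learning along $O(\ln T)$ random directions.
\end{abstract}

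\section{Introduction}\label{sec:intro}

A softmax classifier maps an input $x\in\R^d$ to the distribution
$p(\cdot\,|\,x,\theta)=\softmax(x^\top\theta^1,\cdots,x^\top\theta^C)$ on $C\ge2$ classes. Its parameter $\theta=(\theta^1,\cdots,\theta^C)$ has dimension $n\defeq dC$. In round $t=1,\cdots,T$ of \emph{online multiclass logistic regression}, a learner sees $x_t$ with $\Vert x_t\Vert\le1$, announces a distribution $\hat p_t$, and then sees the label $y_t$. Its regret is
\begin{equation}\label{eq:regret}
\Reg_T\defeq\sum_{t=1}^T-\ln\hat p_{t,y_t}-\min_{\theta\in\Theta_B}\sum_{t=1}^T\ell_t(\theta),
\qquad \ell_t(\theta)\defeq-\ln p(y_t\,|\,x_t,\theta),
\end{equation}
where $\Theta_B\defeq\{\theta:\max_k\Vert\theta^k\Vert\le B\}$. We assume that $B\ge1$ and $T\ge2$ are known. The learner may be \emph{improper}: $\hat p_t$ need not come from a parameter chosen before $x_t$ is seen. Without this freedom, the regret cannot be both logarithmic in $T$ and polynomial in $B$~\citep{hkl}.

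Existing methods trade regret against computation. Gradient descent~\citep{zinkevich} costs $O(dC)$ per round and has regret $O(B\sqrt{CT})$. The learner of \citet{foster} has regret $O(dC\ln(BT))$, and its running time is a polynomial of high degree. The search for practical alternatives led to AIOLI~\citep{aioli} for two classes, with cost quadratic in $d$, and to FOLKLORE~\citep{folklore} for $C$ classes. FOLKLORE has regret $O(dC(B+\ln C)\ln T)$ and needs on the order of $d^2C^3$ operations per round, which is $dC^2$ times the cost of a gradient step. This leaves the following question.
\begin{quote}
\emph{Can regret $dC\cdot\mathrm{poly}(B,\ln C,\ln T)$ be attained at nearly the cost of gradient descent?}
\end{quote}
To our knowledge, it has been open even for $C=2$. \citet{koren} asked the analogous question for stochastic exp-concave optimization.

We give a positive answer for sequences that are arbitrary but fixed in advance. The expensive object in second-order learners is the Fisher information matrix (FIM). \citet{sun} studies the FIM by pulling it back from the simplex of output probabilities, called the \emph{core space}. He estimates it by an unbiased rank-one Hutchinson probe whose coefficient of variation is at most $\sqrt2$. That work treats estimation at a fixed $\theta$. We use the same idea inside a regret analysis, where the metric and its inverse matter only through a small number of quadratic forms.

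Our contributions, summarized in Table~\ref{tbl:results}, are:
\ding{172} a learner with logarithmic regret against adaptive adversaries whose cost is quadratic in $C$ (Theorem~\ref{thm:quadratic});
\ding{173} a deterministic inequality showing that the regret caused by delayed updates can be recovered in a low-dimensional sketch (Proposition~\ref{prop:inner});
\ding{174} a restart rule that turns any large excess of the empirical FIM over the FIM into negative regret (Proposition~\ref{prop:phase});
\ding{175} our main result, a learner with logarithmic regret and nearly linear total running time (Theorem~\ref{thm:main}).

\begin{table}[htp]
\centering\small
\caption{Orders of regret and cost, where $L=2+2B+\ln C$. Time and memory omit logarithmic factors. The third row holds with probability $1-1/T$. The last row gives expected regret on a fixed sequence and amortized time.}\label{tbl:results}
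\begin{tabular}{llll}
\toprule
& Regret & Time per round & Memory\\
\midrule
Gradient descent & $B\sqrt{CT}$ & $dC$ & $dC$\\
FOLKLORE & $dCL\ln T$ & $d^2C^3+BC^2$ & $d^2C^2$\\
Theorem~\ref{thm:quadratic} & $dCL\ln(BCT)+CB^2$ & $d^2C^2$ & $d^2C^2$\\
Theorem~\ref{thm:main} & $dCL\ln T+dCB^2$ & $dC$ & $d^2C$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:core} collects inequalities in the core space. Section~\ref{sec:det} turns them into deterministic regret bounds. Section~\ref{sec:rand} adds the random probes and presents both learners. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:con} states the limitations. All proofs are in the appendix.

\subsubsection*{Notations and Conventions}

Vectors are columns, $e_k$ is the $k$-th one-hot vector, and $(u)_+=\max\{u,0\}$. We write $\Vert\cdot\Vert$ for the Euclidean norm, $\Vert\cdot\Vert_\sigma$ for the spectral norm, and $\Vert g\Vert_A^2=g^\top Ag$. Throughout,
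\[
L\defeq2+2B+\ln C\ge4 .
\]
Constants hidden in $O(\cdot)$ are absolute. Arithmetic on real numbers, elementary functions, and uniform or Gaussian random draws have unit cost.

\section{Inequalities in the Core Space}\label{sec:core}

The logits in round $t$ are $z=J_t\theta$, where $J_t\defeq I_C\otimes x_t^\top$ satisfies $\Vert J_t\Vert_\sigma\le1$. At $p=\softmax(z)$, the FIM of the simplex has three equivalent forms:
\begin{equation}\label{eq:core}
\I(z)=\mathrm{diag}(p)-pp^\top
=\sum_kp_k(e_k-p)(e_k-p)^\top
=\frac12\sum_{j,k}p_jp_k(e_j-e_k)(e_j-e_k)^\top .
\end{equation}
Let $p_t$ be the output of the learner's current parameter on $x_t$. The score of class $k$ and the pullback FIM are
\begin{equation}\label{eq:fim}
s_{tk}\defeq J_t^\top(e_k-p_t),\qquad
\F_t\defeq J_t^\top\I J_t=\sum_kp_{tk}s_{tk}s_{tk}^\top .
\end{equation}
They satisfy $\sum_kp_{tk}s_{tk}=0$, $\Vert s_{tk}\Vert^2\le2$ and $\tr(\F_t)\le1$. The empirical FIM (eFIM) is $\overline\F_t\defeq s_{ty_t}s_{ty_t}^\top$.

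The first lemma bounds the curvature of the loss from below by the FIM. Only the comparator has to be bounded. Inequalities of this kind are known~\citep{yangbarron,aioli,folklore}.

\begin{lemma}[Curvature]\label{lem:curv}
Let $p=\softmax(z)$ and $p^\star=\softmax(z^\star)$, where $\max_k|z_k^\star|\le B$. Then
\[
\frac1L(z^\star-z)^\top\I(z)(z^\star-z)\le\mathrm{KL}(p\,\Vert\,p^\star)\le L .
\]
Moreover, $\ln(p_y^\star/p_y)=(e_y-p)^\top(z^\star-z)-\mathrm{KL}(p\,\Vert\,p^\star)$ for every $y$.
\end{lemma}

Our learners modify the model's output by two maps of the simplex. For $b\in\R^C$, let $\tilde b$ be $b$ with each entry clipped to $[-\frac12,\frac12]$. For $\zeta\in[0,1]^C$, define
\[
\shift(p,b)_k\defeq\frac{p_k(1+\tilde b_k)}{1+p^\top\tilde b},\qquad
\tilt(p,\zeta)_k\defeq\frac{p_k(1+\zeta_k)}{1+p^\top\zeta}.
\]

\begin{lemma}\label{lem:maps}
Let $p$ be a positive probability vector, $p^\top b=0$, and $\zeta\in[0,1]^C$. For every $y$, we have $p_y/3\le\shift(p,b)_y\le3p_y$, and
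\[
\ln\frac{\shift(p,b)_y}{p_y}\ge b_y-b_y^2-\sum_kp_kb_k^2,
\qquad
\ln\frac{\tilt(p,\zeta)_y}{p_y}\ge\frac{\zeta_y}2-p^\top\zeta .
\]
\end{lemma}

Because of the clipping, the first inequality holds however large $b$ is. This lets us apply it to noisy corrections of the logits.

\section{Natural Gradient Steps --- Deterministic Analysis}\label{sec:det}

This section bounds the regret of a parameter that is updated only occasionally (Proposition~\ref{prop:outer}). It then shows how much of that regret can be recovered between updates (Proposition~\ref{prop:inner}).

\subsection{Regret of a Frozen Anchor}

Split a run of consecutive rounds into \emph{epochs} $e=1,2,\cdots$. During epoch $e$, the quantities $p_t$, $s_{tk}$ and $\F_t$ are all evaluated at one parameter $\theta_e$, the \emph{anchor}. Starting from $\theta_1=0$ and $A_1=\lambda I$ with $\lambda>0$, we take one natural gradient step~\citep{amari} per epoch:
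\begin{equation}\label{eq:update}
G_e\defeq\sum_{t\in e}s_{ty_t},\qquad
A_{e+1}=A_e+\sum_{t\in e}a_ta_t^\top,\qquad
\theta_{e+1}=\theta_e+A_{e+1}^{-1}(G_e+\rho_e).
\end{equation}
For now, the vectors $a_t$ and $\rho_e$ are arbitrary. Later, $a_ta_t^\top$ will estimate a multiple of $\F_t$, and $\rho_e$ will be the residual of a linear solver.

\begin{proposition}[Cost of Waiting]\label{prop:outer}
For $\theta^\star\in\Theta_B$, let $\gamma_e\defeq\theta^\star-\theta_e$ and
\begin{equation}\label{eq:M}
M(\theta^\star)\defeq\sum_e\sum_{t\in e}\left[\frac12(a_t^\top\gamma_e)^2-\frac1L\gamma_e^\top\F_t\gamma_e\right].
\end{equation}
Then
\[
\sum_e\sum_{t\in e}\left[\ell_t(\theta_e)-\ell_t(\theta^\star)\right]
\le\frac{\lambda CB^2}2+M(\theta^\star)
+\sum_e\left[\frac12\Vert G_e+\rho_e\Vert_{A_e^{-1}}^2-\rho_e^\top\gamma_e\right].
\]
\end{proposition}

The term $M$ has nonpositive mean when $a_ta_t^\top$ is unbiased for $\alpha\F_t$ with $\alpha\le2/L$. The difficult term is $\Vert G_e\Vert_{A_e^{-1}}^2$. If the scores in an epoch point in the same direction, it grows quadratically with the length of the epoch.

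\subsection{Recovering the Cost in a Sketch}

Fix one epoch and any matrix $U\in\R^{n\times r}$. Define the sketched scores and the traces of the sketched FIM and eFIM:
\begin{equation}\label{eq:tau}
v_{tk}\defeq U^\top s_{tk},\qquad
\tau_t\defeq\sum_kp_{tk}\Vert v_{tk}\Vert^2,\qquad
\overline\tau_t\defeq\Vert v_{ty_t}\Vert^2,\qquad
\omega_t\defeq\tau_t+\overline\tau_t .
\end{equation}
We correct the anchor's predictions with a vector $m_t\in\R^r$, which is zero in the first round of the epoch:
\begin{equation}\label{eq:inner}
q_t\defeq\shift\big(p_t,(v_{tk}^\top m_t)_{k=1}^C\big),\qquad
m_{t+1}=(1-8\omega_t)m_t+4v_{ty_t}.
\end{equation}

\begin{proposition}[Gain within an Epoch]\label{prop:inner}
If $\omega_t\le1/32$ for all $t\in e$ and $\sum_{t\in e}\omega_t\le1/16$, then
\[
\sum_{t\in e}\ln\frac{q_{t,y_t}}{p_{t,y_t}}\ge\Vert U^\top G_e\Vert^2-6\sum_{t\in e}\omega_t .
\]
\end{proposition}

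\begin{remark}
This gain cancels the cost of waiting as soon as $\Vert U^\top G_e\Vert^2\ge\frac12\Vert G_e\Vert^2_{A_e^{-1}}$. The columns of $U$ need not approximate the direction $A_e^{-1}G_e$. They only have to preserve one quadratic form, and a few Hutchinson probes can do so.
\end{remark}

\section{Learning with Hutchinson's Probes}\label{sec:rand}

\subsection{Probing the Metric: Quadratic Cost}

The matrix $\F_t$ has rank up to $C-1$. Adding it to an inverse metric by the Woodbury formula takes on the order of $n^2C$ operations. We replace it with the estimate $h_th_t^\top$ of \citet{sun}, where
\begin{equation}\label{eq:h}
h_t\defeq\sum_k\sqrt{p_{tk}}\,\xi_{tk}\,s_{tk}
\end{equation}
and the $\xi_{tk}$ are independent standard Gaussians, drawn after $y_t$ is seen. Thus $h_t\sim\mathcal N(0,\F_t)$.

\paragraph{Algorithm 1.} Run \eqref{eq:update} with one round per epoch, $\lambda=2$, $a_t=h_t/\sqrt L$ and $\rho_t=0$. Predict
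\[
\hat p_t=\tilt(p_t,\zeta_t),\qquad\text{where }\zeta_{tk}=\Vert s_{tk}\Vert^2_{A_t^{-1}}\in[0,1].
\]

\begin{theorem}[Quadratic Cost]\label{thm:quadratic}
Algorithm 1 uses $O(d^2C^2)$ operations in each round. Let an adversary choose $x_t$ and $y_t$ knowing the whole past, and choose $y_t$ after seeing $\hat p_t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T=O\big(CB^2+dC(B+\ln C)\ln(BCT/\delta)\big).
\]
\end{theorem}

Algorithm 1 still applies $A^{-1}$ in every round. To reach linear cost, we use $A^{-1}$ only at the boundaries of epochs, and we store $A$ in a sparse form.

For the rest of this section, fix $\lambda_0\in[256,256d]$ and set
\begin{equation}\label{eq:params}
\alpha\defeq\left(L+\frac{B^2}{d\ln T}\right)^{-1},\qquad
w_0\defeq\frac n{\alpha T},\qquad
r\defeq\lceil504\ln T\rceil,\qquad
\varepsilon\defeq T^{-2}.
\end{equation}
Gradient descent already meets our regret bound on short horizons. Until Theorem~\ref{thm:main}, we therefore assume
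\begin{equation}\label{eq:long}
T\ge nd/\alpha .
\end{equation}
This implies $w_0\le1$ and $T\ge d^2CL$. In particular, $T\ge\max\{8,n,4C,B\sqrt C\}$.

\subsection{Probing the Inverse Metric}

We store $A=\lambda I+\sum_{i=1}^Na_ia_i^\top$ as a list of sparse vectors. Linear systems in $A$ are solved by the randomized coordinate descent of \citet{ll}.

\begin{lemma}\label{lem:solve}
Suppose that $N\ge1$, and that each $a_i$ has at most $2d$ nonzero entries and $\Vert a_i\Vert^2\le\Lambda$. Let $\kappa\defeq N(1+\Lambda/\lambda)$. For every $g\in\R^n$ and integer $k\ge0$, one can compute in $O(n+Nd+kd)$ operations a random vector $u$, together with its residual $Au-g$, such that
\[
\E\Vert Au-g\Vert^2\le\kappa^2e^{-k/\kappa}\Vert g\Vert^2 .
\]
\end{lemma}

Let $\solve(A,g)$ denote this procedure with $\Lambda=2/w_0$ and $k=\lceil c\kappa\ln T\rceil$, where $c$ is a large absolute constant. If $N=0$, it returns $g/\lambda$.

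At the start of an epoch, we draw $r$ independent Hutchinson probes of $A$ and solve for each:
\begin{equation}\label{eq:U}
h^{(j)}=\sqrt\lambda\,\xi_0^{(j)}+\sum_{i=1}^N\xi_i^{(j)}a_i,\qquad
U=\frac1{\sqrt r}\left[\solve(A,h^{(1)}),\cdots,\solve(A,h^{(r)})\right].
\end{equation}
Here $\xi_0^{(j)}\in\R^n$ and the scalars $\xi_i^{(j)}$ are independent standard Gaussians. With exact solves, $UU^\top$ is unbiased for $A^{-1}$. We will need
\begin{equation}\label{eq:sketch}
\tfrac12\Vert g\Vert_{A^{-1}}^2\le\Vert U^\top g\Vert^2\le2\Vert g\Vert_{A^{-1}}^2
\end{equation}
for polynomially many vectors $g$. All scores are evaluated at the anchor, so the correction \eqref{eq:inner} never feeds back into them. On a fixed data sequence, they are therefore independent of the probes.

\subsection{A Sparse Core}

The last form in \eqref{eq:core} gives sparse estimates of $\F_t$. In round $t$, let $w_{jk}\defeq\Vert v_{tj}-v_{tk}\Vert^2+w_0$. We draw at most one ordered pair $(j,k)$, allowing $j=k$, and set
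\begin{equation}\label{eq:draw}
a_t=\frac{J_t^\top(e_j-e_k)}{\sqrt{w_{jk}}}\quad\text{with probability }\frac\alpha2p_{tj}p_{tk}w_{jk}.
\end{equation}
If no pair is drawn, then $a_t=0$. Since $\sum_kp_{tk}v_{tk}=0$, the total probability of a draw is $\pi_t=\alpha(\tau_t+w_0/2)$. Given that there is a draw, $j$ has probability proportional to $p_{tj}(\Vert v_{tj}\Vert^2+\tau_t+w_0)$. Given $j$, the index $k$ has probability proportional to $p_{tk}w_{jk}$. Sampling thus takes $O(Cr)$ operations. The vector $a_t$ has at most $2d$ nonzero entries. Conditionally on everything before the draw,
\begin{equation}\label{eq:unbiased}
\E[a_ta_t^\top]=\alpha\F_t,\qquad\Vert a_t\Vert^2\le\frac2{w_0}=\frac{2\alpha T}n\le T .
\end{equation}

\subsection{Adversarial Labels and the Empirical FIM}

Proposition~\ref{prop:inner} makes the number of epochs proportional to $\sum_t(\tau_t+\overline\tau_t)$. A determinant argument bounds $\sum_t\tau_t$. It does not bound $\sum_t\overline\tau_t$, because adversarial labels can keep the eFIM far from the FIM \citep[Lemma~4]{sun}.

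Such labels can be exploited, however. If $\overline\tau_t$ is persistently much larger than $\tau_t$, then classes with a large sketched score occur more often than the model predicts. A tilt toward these classes reduces the loss. We use this gain to pay for a restart with twice the ridge $\lambda$. The rounds between two restarts form a \emph{phase}.

\paragraph{Algorithm 2.} Begin with $\lambda=\lambda_0$. At the start of each phase, set $\theta=0$, $A=\lambda I$, $S=\overline S=0$ and $\nu=\nu'=1$. At the start of each epoch, draw $U$ by \eqref{eq:U} and set $G=0$, $m=0$ and $\Omega=0$. In round $t$:
\begin{enumerate}
\item Receive $x_t$. Compute $p_t=\softmax(J_t\theta)$ and the vectors $v_{tk}$.
\item Compute $q_t$ by \eqref{eq:inner} and $q_t'=\tilt\big(q_t,(\lambda\Vert v_{tk}\Vert^2/4)_{k=1}^C\big)$. Predict
$\hat p_t=(\nu q_t+\nu'q_t')/(\nu+\nu')$.
\item Receive $y_t$. Multiply $\nu$ by $q_{t,y_t}$ and $\nu'$ by $q'_{t,y_t}$. Update $m$ by \eqref{eq:inner}. Add $s_{ty_t}$ to $G$, $\omega_t$ to $\Omega$, $\tau_t$ to $S$, and $\overline\tau_t$ to $\overline S$.
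\item Sample $a_t$ by \eqref{eq:draw}. If a pair was drawn, append $a_t$ to the list that represents $A$.
\item The phase ends if $\overline S\ge9S+48CB^2$ or $t=T$. The epoch ends if the phase ends, if a pair was drawn, or if $\Omega\ge1/32$.
\item If the epoch ends, add $\solve(A,G)$ to $\theta$. If the phase ends, double $\lambda$.
\end{enumerate}
The learner \emph{gives up} if a solve leaves a residual of norm above $\varepsilon$, or if step 1 finds $\Vert v_{tk}\Vert^2>4/\lambda$ for some $k$. It then predicts the uniform distribution in all remaining rounds. The second check ensures that the tilt is well defined, that $\pi_t\le1$, and that $\omega_t\le8/\lambda\le1/32$.

\subsection{Regret and Running Time}

The following lemma collects the concentration properties that we need.

\begin{lemma}\label{lem:good}
Fix the sequence $(x_t,y_t)_{t\le T}$ and assume \eqref{eq:long}. There is an event $\good$ of probability $1-O(T^{-3})$ on which:
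\ding{172} Algorithm 2 never gives up;
\ding{173} $\Vert U^\top G_e\Vert^2\ge\frac12\Vert G_e\Vert^2_{A_e^{-1}}$ in every epoch;
\ding{174} every phase draws at most $15n\ln T$ pairs and ends with $S\le35n\ln T/\alpha$.
\end{lemma}

On this event, Propositions~\ref{prop:outer} and~\ref{prop:inner} combine as follows.

\begin{proposition}[Regret of a Phase]\label{prop:phase}
On $\good$, consider a phase with ridge $\lambda$ and final statistics $S$ and $\overline S$. For every $\theta^\star\in\Theta_B$, the sum over its rounds satisfies
\[
\sum_t\left[-\ln\hat p_{t,y_t}-\ell_t(\theta^\star)\right]
\le M(\theta^\star)+\lambda CB^2+42S-\frac\lambda{16}(\overline S-6S)_+ ,
\]
where $M$ is \eqref{eq:M} for that phase. If $\overline S\ge9S+48CB^2$, the right-hand side is at most $M(\theta^\star)-2\lambda CB^2$.
\end{proposition}

Apart from $M$, a phase that triggers a restart has negative regret. It gains enough to pay for the ridge of the next phase. This leads to the main result.

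\begin{theorem}[Nearly Linear Cost]\label{thm:main}
For all $d\ge1$, $C\ge2$, $B\ge1$ and $T\ge2$, there is a randomized learner that always uses $O(dCT\ln^5T)$ operations in total and stores $O(d^2C\ln T)$ numbers. On every fixed sequence with $\Vert x_t\Vert\le1$, it satisfies
\[
\E\,\Reg_T=O\big(dC\,[B^2+(B+\ln C)\ln T]\big).
\]
More generally, under \eqref{eq:long}, every $\lambda_0\in[256,256d]$ gives expected regret $O(\lambda_0CB^2+dCL\ln T)$ with $O(dCT(1+d/\lambda_0)\ln^5T)$ operations and the same memory.
\end{theorem}

\begin{remark}
In the first statement, the running time does not depend on $B$ and has no additive term of higher degree in $d$ or $C$. The regret has the same order as that of FOLKLORE whenever $B=O(\ln T)$. Under \eqref{eq:long}, the choice $\lambda_0=256$ extends this match to $B=O(d\ln T)$, at a cost that is still linear in $C$.
\end{remark}

\section{Related Work}\label{sec:related}

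The online Newton step~\citep{ons} has logarithmic regret for logistic regression, with a constant that is exponential in $B$. The proof of Proposition~\ref{prop:outer} follows its telescoping argument. \citet{hkl} proved lower bounds for proper learners, and \citet{foster} circumvented them by improper learning. More efficient improper learners were given by \citet{aioli}, \citet{gaf} and \citet{folklore}. The closest to our work is FOLKLORE. It maintains the full FIM and solves an implicit equation in each round. The tilt in Algorithm 1 is an explicit counterpart of its improper regularizer.

Newton-type learners have been accelerated by sketching before. \citet{luo} keep a low-rank approximation of the metric, so their guarantees depend on the rank or the spectral decay of the data. \citet{calandriello} subsample its updates by leverage scores, and their cost is quadratic in the number of retained samples. Theorem~\ref{thm:main} needs no spectral assumption and spends only $O(\ln T)$ gradient-sized products on an ordinary round.

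Several of our tools are standard. The probes go back to \citet{hutchinson}, and unbiased rank-one curvature estimates appear in \citet{cp}. We take the form \eqref{eq:h}, its relative variance bound and the core space viewpoint from \citet{sun}. Estimating leverage scores with random probes and linear solves, and then sampling edges by these scores, is due to \citet{ss}. \citet{cmp} analyze online sampling through the determinant. Drawing from $\mathcal N(0,A^{-1})$ as in \eqref{eq:U} follows \citet{py}. Rare parameter updates are used in linear bandits~\citep{aps}, where the labels are stochastic.

To our knowledge, two ingredients are new. One is the use of the probes as temporary learning directions, which recovers the regret of rare updates under adversarial labels. The other is the restart rule, which bounds the number of updates when the eFIM exceeds the FIM.

\section{Conclusion}\label{sec:con}

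Online multiclass logistic regression admits regret logarithmic in $T$ and polynomial in $B$ at the cost of gradient descent, up to powers of $\ln T$. The learner needs only a few quadratic forms of the inverse Fisher metric in each epoch, and Hutchinson's probes supply them.

The result has limitations. Theorem~\ref{thm:main} bounds expected regret on sequences that do not react to the learner's randomness, and its time bound is amortized. Against adaptive adversaries we prove only the quadratic cost of Theorem~\ref{thm:quadratic}. Both regret bounds have a term in $B^2$, whereas the much slower learner of \citet{foster} depends logarithmically on $B$. We have not optimized constants or logarithmic factors, and we have not tested the algorithms numerically.

\appendix

\section{Proof of Lemma~\ref{lem:curv}}

\begin{proof}
Let $u_k\defeq\ln(p_k/p_k^\star)$, so that $\mathrm{KL}(p\,\Vert\,p^\star)=p^\top u$. The vector $u$ differs from $z-z^\star$ by a multiple of the all-ones vector. Hence $(e_y-p)^\top(z^\star-z)=-u_y+p^\top u$, which is the last claim.

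Since $p_k^\star\ge e^{-2B}/C$, we have $u_k\le L-2$. In particular, $\mathrm{KL}(p\,\Vert\,p^\star)\le L$.

For $u\le0$, we have $e^{-u}-1+u\ge u^2/2$. For $u\ge0$, we have $e^{-u}-1+u\ge u^2/(2+u)$. Indeed, this is equivalent to $(2+u)e^{-u}+u-2\ge0$, whose left-hand side vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$. Using $\sum_kp_ke^{-u_k}=1$, we get
\[
\mathrm{KL}(p\,\Vert\,p^\star)=\sum_kp_k(e^{-u_k}-1+u_k)\ge\frac1Lu^\top\mathrm{diag}(p)u\ge\frac1Lu^\top\I(z)u .
\]
The all-ones vector lies in the kernel of $\I(z)$, so $u$ can be replaced with $z^\star-z$ in the last expression.
\end{proof}

\section{Proof of Lemma~\ref{lem:maps}}

\begin{proof}
Both $1+\tilde b_y$ and $1+p^\top\tilde b$ lie in $[\frac12,\frac32]$. This gives the bounds on $\shift(p,b)_y$.

We have $\ln(1+u)\ge u-u^2$ on $[-\frac12,\frac12]$. The function $u-u^2$ increases up to $u=\frac12$ and decreases afterwards, so clipping cannot reduce it. Therefore $\ln(1+\tilde b_y)\ge b_y-b_y^2$. Also, $|\tilde b_k-b_k|=(|b_k|-\frac12)_+\le b_k^2$. As $p^\top b=0$,
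\[
\ln(1+p^\top\tilde b)\le p^\top(\tilde b-b)\le\sum_kp_kb_k^2 .
\]
Subtracting gives the first inequality. The second follows from $u/2\le\ln(1+u)\le u$ on $[0,1]$.
\end{proof}

\section{Proof of Proposition~\ref{prop:outer}}

\begin{proof}
By Lemma~\ref{lem:curv} with $z^\star-z=J_t\gamma_e$,
\[
\sum_{t\in e}\left[\ell_t(\theta_e)-\ell_t(\theta^\star)\right]\le G_e^\top\gamma_e-\frac1L\sum_{t\in e}\gamma_e^\top\F_t\gamma_e .
\]
Let $g\defeq G_e+\rho_e$. Since $\gamma_{e+1}=\gamma_e-A_{e+1}^{-1}g$ and $A_{e+1}\succeq A_e$,
\begin{align*}
2g^\top\gamma_e
&=\Vert\gamma_e\Vert^2_{A_{e+1}}-\Vert\gamma_{e+1}\Vert^2_{A_{e+1}}+\Vert g\Vert^2_{A_{e+1}^{-1}}\\
&\le\Vert\gamma_e\Vert^2_{A_e}-\Vert\gamma_{e+1}\Vert^2_{A_{e+1}}+\sum_{t\in e}(a_t^\top\gamma_e)^2+\Vert g\Vert^2_{A_e^{-1}} .
\end{align*}
Sum over $e$ and use $\Vert\gamma_1\Vert^2_{A_1}=\lambda\Vert\theta^\star\Vert^2\le\lambda CB^2$.
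\end{proof}

\section{Proof of Proposition~\ref{prop:inner}}

\begin{proof}
Write $v_t\defeq v_{ty_t}$, $V\defeq\sum_tv_t=U^\top G_e$ and $\Omega\defeq\sum_t\omega_t$. Define
\[
f_t(m)\defeq v_t^\top m-\omega_t\Vert m\Vert^2 .
\]
Since $\sum_kp_{tk}v_{tk}=0$, Lemma~\ref{lem:maps} applies with $b_k=v_{tk}^\top m_t$. Together with the Cauchy--Schwarz inequality, it gives $\ln(q_{t,y_t}/p_{t,y_t})\ge f_t(m_t)$.

The update \eqref{eq:inner} is $m_{t+1}=m_t+4g_t$, where $g_t\defeq\nabla f_t(m_t)=v_t-2\omega_tm_t$. Fix $m\in\R^r$. Expanding $\Vert m-m_{t+1}\Vert^2$ and summing over $t$ gives
\[
\sum_tg_t^\top(m-m_t)\le\frac18\Vert m\Vert^2+2\sum_t\Vert g_t\Vert^2 .
\]
Now write $g_t=v_t-2\omega_tm+2\omega_t(m-m_t)$. As $\Vert v_t\Vert^2\le\omega_t$ and $24\omega_t\le1$,
\[
2\Vert g_t\Vert^2\le6\Vert v_t\Vert^2+24\omega_t^2\left(\Vert m\Vert^2+\Vert m-m_t\Vert^2\right)
\le6\omega_t+\omega_t\Vert m\Vert^2+\omega_t\Vert m-m_t\Vert^2 .
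\]
We also have the identity $f_t(m)-f_t(m_t)=g_t^\top(m-m_t)-\omega_t\Vert m-m_t\Vert^2$. Combining these three relations,
\[
\sum_tf_t(m_t)\ge V^\top m-\left(2\Omega+\frac18\right)\Vert m\Vert^2-6\Omega\ge V^\top m-\frac14\Vert m\Vert^2-6\Omega .
\]
Take $m=2V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:quadratic}}

\begin{proof}
\emph{Cost.} We maintain $A_t^{-1}$ by the Sherman--Morrison formula in $O(n^2)$ operations. Each of the $C^2$ entries of $\Gamma\defeq J_tA_t^{-1}J_t^\top$ costs $O(d^2)$. Then $\zeta_{tk}=\Gamma_{kk}-2(\Gamma p_t)_k+p_t^\top\Gamma p_t$. All other steps cost $O(n^2)$.

\emph{Decomposition.} Lemma~\ref{lem:maps} gives
\[
\ln\frac{\hat p_{t,y_t}}{p_{t,y_t}}\ge\frac12\Vert s_{ty_t}\Vert^2_{A_t^{-1}}-\tr(A_t^{-1}\F_t).
\]
By Proposition~\ref{prop:outer},
\begin{equation}\label{eq:quad}
\Reg_T\le CB^2+\sum_t\tr(A_t^{-1}\F_t)+\sup_{\theta^\star\in\Theta_B}M(\theta^\star).
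\end{equation}
Let $\E_t$ condition on everything before the probe of round $t$ is drawn. Since $\E_t\Vert a_t\Vert^2\le1$, the event $\sum_t\Vert a_t\Vert^2\le3T/\delta$ has probability at least $1-\delta/3$. Call this event $\mathcal E$.

\emph{The trace term.} Let $X_t\defeq a_t^\top A_t^{-1}a_t$ and $\mu_t\defeq\E_tX_t=\tr(A_t^{-1}\F_t)/L\le1/8$. The variable $X_t$ is a positive semidefinite quadratic form in standard Gaussians. Its coefficient of variation is thus at most $\sqrt2$, that is, $\E_tX_t^2\le3\mu_t^2$. Hence
\[
\E_t\frac1{1+X_t}\le\E_t\left[1-X_t+X_t^2\right]\le1-\mu_t+3\mu_t^2\le e^{-\mu_t/2}.
\]
It follows that $\prod_te^{\mu_t/2}/(1+X_t)$ has mean at most $1$. Moreover, $\prod_t(1+X_t)=\det(A_{T+1}/2)$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\sum_t\tr(A_t^{-1}\F_t)\le2L\left[\ln\det(A_{T+1}/2)+\ln(3/\delta)\right].
\]
On $\mathcal E$, the log-determinant is at most $n\ln(1+3T/\delta)$.

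\emph{The term $M$.} Fix $\theta^\star\in\Theta_B$. Under $\E_t$, the variable $a_t^\top\gamma_t$ is a centered Gaussian with variance $\sigma_t^2=\gamma_t^\top\F_t\gamma_t/L$. Lemma~\ref{lem:curv} gives $\sigma_t^2\le L$. With $u\defeq\sigma_t^2/(2L)\le1/2$,
\[
\E_t\exp\left(\frac{\frac12(a_t^\top\gamma_t)^2-\sigma_t^2}{2L}\right)=(1-u)^{-1/2}e^{-u}\le1 .
\]
Therefore $\mathbb P(M(\theta^\star)>2Lx)\le e^{-x}$ for every $x>0$.

Each update moves $\theta_t$ by at most $\sqrt2/2$, so $\Vert\gamma_t\Vert\le T+B\sqrt C$. On $\mathcal E$, the function $M$ is thus Lipschitz on $\Theta_B$ with constant
\[
\Big(\sum_t\Vert a_t\Vert^2+T\Big)(T+B\sqrt C)\le D\defeq\frac{4T(T+B\sqrt C)}\delta .
\]
Choose a deterministic $(1/D)$-net of $\Theta_B$, contained in $\Theta_B$, with at most $(1+2DB\sqrt C)^n$ points. Take a union bound over this net with total failure probability $\delta/3$. Outside that failure event, and on $\mathcal E$, we get $\sup M=O(nL\ln(BCT/\delta))$. Substituting both estimates into \eqref{eq:quad} completes the proof.
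\end{proof}

\section{Proof of Lemma~\ref{lem:solve}}

\begin{proof}
Let $R$ be the matrix with rows $a_i^\top$. Define $H\defeq\lambda I_N+RR^\top$ and $\beta^\star\defeq H^{-1}Rg$. We maintain $\beta\in\R^N$, initially zero, and $u=(g-R^\top\beta)/\lambda$. Then
\[
H(\beta^\star-\beta)=\lambda(Ru-\beta),\qquad
Au-g=R^\top(Ru-\beta)=\frac1\lambda R^\top H(\beta^\star-\beta).
\]
One step picks $i$ uniformly and computes $\eta=\lambda(a_i^\top u-\beta_i)/H_{ii}$. It adds $\eta$ to $\beta_i$ and subtracts $\eta a_i/\lambda$ from $u$. This takes $O(d)$ operations.

The step reduces $\Vert\beta^\star-\beta\Vert_H^2$ by $[H(\beta^\star-\beta)]_i^2/H_{ii}$. Since $H_{ii}\le\lambda+\Lambda$ and $H\succeq\lambda I$, the expected reduction is at least
\[
\frac{\Vert H(\beta^\star-\beta)\Vert^2}{N(\lambda+\Lambda)}\ge\frac1\kappa\Vert\beta^\star-\beta\Vert_H^2 .
\]
Initially, $\Vert\beta^\star\Vert_H^2=g^\top R^\top H^{-1}Rg\le\Vert g\Vert^2$. After $k$ steps, we thus have $\E\Vert\beta^\star-\beta\Vert_H^2\le e^{-k/\kappa}\Vert g\Vert^2$.

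Finally, $\Vert R\Vert_\sigma^2\le\Vert H\Vert_\sigma\le\tr(H)\le\kappa\lambda$, so $\Vert Au-g\Vert\le\kappa\Vert\beta^\star-\beta\Vert_H$. The initialization and the final residual cost $O(n+Nd)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\begin{proof}
\emph{Number of phases.} Until the learner gives up, $\overline S\le4T/\lambda$. A restart requires $\overline S\ge48CB^2$, so it can occur only when $\lambda\le T$. Thus there are at most $1+\log_2T$ phases, and each has $\lambda\le256T$.

\emph{Solves.} We always have $N\le T$ and $\Lambda\le T$, so $\kappa\le2T^2$. The right-hand side of a solve is either $G$, with $\Vert G\Vert^2\le2T^2$, or a probe, whose conditional second moment is $\tr(A)\le257T^2$. By Lemma~\ref{lem:solve} and Markov's inequality, a large enough absolute constant $c$ makes each residual exceed $\varepsilon$ with probability at most $T^{-5}$. There are at most $T(r+1)$ solves. All of them succeed with probability $1-O(T^{-3})$.

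\emph{Sketches.} Condition on the past at the start of an epoch. This fixes its first round $t_0$, its anchor and its matrix $A$. Evaluate the scores of \emph{all} rounds $t_0\le t\le T$ at this anchor, and consider the vectors
\[
s_{tk},\qquad J_t^\top(e_j-e_k),\qquad\sum_{t'=t_0}^ts_{t'y_{t'}} .
\]
There are at most $T(C+C^2+1)\le2T^3$ of them. As the data sequence is fixed, they are determined before the probes are drawn. The list contains $G_e$, whenever the epoch ends.

Let $U_0$ be the matrix \eqref{eq:U} with exact solves. For each nonzero $g$ in the list, the ratio $\Vert U_0^\top g\Vert^2/\Vert g\Vert^2_{A^{-1}}$ has the law of $\chi_r^2/r$. We use the standard bound $\mathbb P(|\chi_r^2/r-1|>x)\le2e^{-rx^2/8}$ for $x\in(0,1)$. It shows that the ratio lies in $[\frac23,\frac43]$, except with probability $2e^{-r/72}\le2T^{-7}$. If the residuals are at most $\varepsilon$, then
\[
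\Vert(U-U_0)^\top g\Vert\le\varepsilon\Vert A^{-1}g\Vert\le\tfrac1{16}\Vert g\Vert_{A^{-1}} .
\]
Since $(\sqrt{2/3}-\frac1{16})^2\ge\frac12$ and $(\sqrt{4/3}+\frac1{16})^2\le2$, we obtain \eqref{eq:sketch}. By a union bound over at most $T$ epochs, it holds for all listed vectors with probability $1-O(T^{-3})$. This proves \ding{173}. It also gives $\Vert v_{tk}\Vert^2\le2\Vert s_{tk}\Vert^2/\lambda\le4/\lambda$, which proves \ding{172}.

\emph{Draws.} Let $X_t\in\{0,1\}$ be any adapted sequence with conditional means $\mu_t$. The conditional expectations of $2^{X_t}e^{-\mu_t}$ and $2^{-X_t}e^{\mu_t/2}$ are at most $1$. By Markov's inequality, on a fixed interval of rounds, each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_tX_t\le2\sum_t\mu_t+10\ln T,\qquad\sum_t\mu_t\le2\sum_tX_t+10\ln T
\end{equation}
fails with probability at most $T^{-5}$. Below, we set $X_t=0$ after the learner gives up.

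Call a drawn pair \emph{light} if $\Vert v_{tj}-v_{tk}\Vert^2<w_0$, and \emph{heavy} otherwise. In each round, a light pair is drawn with probability at most $\alpha w_0=n/T$. By the first bound in \eqref{eq:chernoff}, there are at most $2n+10\ln T$ light draws in total.

A heavy draw has $\Vert U^\top a_t\Vert^2\ge\frac12$, so $\Vert a_t\Vert^2_{A^{-1}}\ge\frac14$ by \eqref{eq:sketch}. Every draw ends its epoch, so $A$ has not changed since $U$ was drawn. A heavy draw therefore multiplies $\det A$ by at least $5/4$. Within a phase, \eqref{eq:unbiased} gives
\[
\det(A/\lambda)\le(1+T^2/256)^n\le T^{2n}.
\]
Hence a phase has at most $9n\ln T$ heavy draws. As $n\ge2$ and $\ln T\ge2$, it has at most $15n\ln T$ draws in all.

Finally, apply the second bound in \eqref{eq:chernoff} to the indicators of all draws, on each of the at most $T^2$ intervals of rounds. Since $\pi_t\ge\alpha\tau_t$, every phase satisfies
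\[
\alpha S\le30n\ln T+10\ln T\le35n\ln T .
\]
This proves \ding{174}. The total failure probability is $O(T^{-3})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:phase}}

\begin{proof}
Within a phase, Algorithm 2 follows \eqref{eq:update} with $\Vert\rho_e\Vert\le\varepsilon$. An epoch of $k$ rounds moves the anchor by at most $(\sqrt2k+\varepsilon)/\lambda\le k$. Therefore
\begin{equation}\label{eq:norms}
\Vert\theta_e\Vert\le T,\qquad\Vert\gamma_e\Vert\le2T .
\end{equation}
These two bounds also hold outside $\good$, until the learner gives up. They imply
\[
\frac12\Vert G_e+\rho_e\Vert^2_{A_e^{-1}}-\rho_e^\top\gamma_e
\le\frac12\Vert G_e\Vert^2_{A_e^{-1}}+\frac{\sqrt2T\varepsilon+\varepsilon^2}\lambda+2T\varepsilon
\le\Vert U^\top G_e\Vert^2+\frac3T ,
\]
where the last step uses Lemma~\ref{lem:good}.

Each $\omega_t$ is at most $1/32$, and an epoch ends once $\Omega\ge1/32$. So every epoch satisfies the assumptions of Proposition~\ref{prop:inner}. Combining it with Proposition~\ref{prop:outer}, the terms $\Vert U^\top G_e\Vert^2$ cancel and
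\begin{equation}\label{eq:q}
\sum_t\left[-\ln q_{t,y_t}-\ell_t(\theta^\star)\right]\le M(\theta^\star)+\frac{\lambda CB^2}2+3+6(S+\overline S).
\end{equation}

By Lemma~\ref{lem:maps}, $q_{tk}\le3p_{tk}$ and
\[
\ln\frac{q'_{t,y_t}}{q_{t,y_t}}\ge\frac\lambda8\overline\tau_t-\frac{3\lambda}4\tau_t=\frac\lambda8(\overline\tau_t-6\tau_t).
\]
The weights $\nu$ and $\nu'$ form a Bayesian mixture, so
\begin{equation}\label{eq:mix}
\prod_t\hat p_{t,y_t}=\frac12\prod_tq_{t,y_t}+\frac12\prod_tq'_{t,y_t}.
\end{equation}
With $X\defeq\overline S-6S$, this gives
\[
\sum_t-\ln\hat p_{t,y_t}\le\sum_t-\ln q_{t,y_t}+\ln2-\frac\lambda8(X)_+ .
\]
Add \eqref{eq:q} and write $6(S+\overline S)=42S+6X$. Since $\lambda\ge256$, we have $6X-\frac\lambda8(X)_+\le-\frac\lambda{16}(X)_+$ and $3+\ln2\le\lambda CB^2/2$. The first claim follows.

If $\overline S\ge9S+48CB^2$, then $X\ge3S+48CB^2$, and so $\frac\lambda{16}X\ge48S+3\lambda CB^2$. This gives the second claim.
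\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Short horizons.} Suppose that \eqref{eq:long} fails. Run gradient descent from $0$ with step size $\eta=B\sqrt{C/(2T)}$, which takes $O(dC)$ time per round and $O(dC)$ memory. The losses are convex and their gradients have squared norm at most $2$. The standard bound~\citep{zinkevich} gives
\[
\Reg_T\le\frac{CB^2}{2\eta}+\eta T=B\sqrt{2CT}\le\sqrt2\,dCB\left(\sqrt L+\frac B{\sqrt{d\ln T}}\right)=O\big(dC(B^2+L)\big).
\]
From now on, assume \eqref{eq:long}. It suffices to prove the second statement of the theorem, because $\lambda_0=256d$ then gives the first.

\emph{Time and memory on $\good$.} Outside the boundaries of epochs, the most expensive step of a round is the product $J_tU$. It costs $O(nr)=O(n\ln T)$.

Consider one phase, in which $N\le15n\ln T$ pairs are drawn. The restart condition fails before its last round, so $\overline S\le9S+48CB^2+1$. By \eqref{eq:params}, $CB^2\le n\ln T/\alpha$. The number of epochs is therefore at most
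\[
32(S+\overline S)+N+1=O(n\ln T/\alpha).
\]
Each epoch generates $r$ probes and makes $r+1$ calls to $\solve$, with
\[
\kappa\le N\left(1+\frac{2\alpha T}{n\lambda}\right)=O\left(\Big(n+\frac{\alpha T}{\lambda_0}\Big)\ln T\right).
\]
By Lemma~\ref{lem:solve}, this costs $O(d(n+\alpha T/\lambda_0)\ln^3T)$. There are $O(\ln T)$ phases (Appendix~\ref{app:good}). Using \eqref{eq:long}, the total cost is
\[
O\left(nT\ln T+\Big(\frac{n^2d}\alpha+\frac{nTd}{\lambda_0}\Big)\ln^5T\right)=O\left(nT\Big(1+\frac d{\lambda_0}\Big)\ln^5T\right).
\]
The memory is $O(Nd+nr)=O(d^2C\ln T)$.

Our learner is Algorithm 2 with one more rule: it also gives up if it would exceed these time or memory bounds. The bounds then hold always, and the learner coincides with Algorithm 2 on $\good$.

\emph{Regret on $\good$.} Let $\theta^\star$ attain the minimum in \eqref{eq:regret}. It is deterministic because the sequence is fixed. Let $M_{\mathrm{all}}$ be the sum of the terms of \eqref{eq:M} over all rounds in which Algorithm 2, without the extra rule, reaches step 4.

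Sum Proposition~\ref{prop:phase} over the phases. Apart from $M$, a phase with ridge $\lambda$ that is not the last contributes at most $-2\lambda CB^2$. The last phase, with ridge $\lambda'$, contributes at most $\lambda'CB^2+42S$. If it has a predecessor, that predecessor has ridge $\lambda'/2$ and cancels $\lambda'CB^2$. Otherwise $\lambda'=\lambda_0$. Hence, on $\good$,
\[
\Reg_T\le M_{\mathrm{all}}+\lambda_0CB^2+\frac{42\cdot35\,n\ln T}\alpha
=M_{\mathrm{all}}+O(\lambda_0CB^2+dCL\ln T).
\]

\emph{Expectation.} The anchor of a round is determined before its draw. By \eqref{eq:unbiased} and $\alpha\le1/L$, every term of $M_{\mathrm{all}}$ has nonpositive conditional mean. Thus $\E M_{\mathrm{all}}\le0$. By \eqref{eq:norms} and $L\ge4$, we always have $M_{\mathrm{all}}\ge-T^3$. Consequently,
\[
\E[M_{\mathrm{all}}\mathbf 1_\good]=\E M_{\mathrm{all}}-\E[M_{\mathrm{all}}\mathbf 1_{\good^c}]\le T^3\,\mathbb P(\good^c)=O(1).
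\]

It remains to bound the regret outside $\good$. By \eqref{eq:norms} and Lemma~\ref{lem:maps}, $-\ln q_{t,y_t}\le2T+\ln(3C)$. Identity \eqref{eq:mix} holds on every initial segment of a phase, so the mixture adds at most $\ln2$ per phase. Each round after giving up costs $\ln C$. The comparator's loss is nonnegative, so $\Reg_T\le T(2T+\ln(6C))\le3T^2$ always. The event $\good^c$ therefore contributes $O(1/T)$ to the expected regret, which completes the proof.
\end{proof}

\end{document}
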